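\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}

\newtheorem{Assumption}{Assumption}
\newtheorem{Definition}{Definition}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\bid}{\mathrm{bid}}
\newcommand{\pass}{\mathrm{pass}}
\newcommand{\dec}{\mathrm{dec}}
\newcommand{\negl}{\mathrm{negl}}
\newcommand{\Bin}{\mathrm{Bin}}

\begin{document}

\title{\bf What re-entry can cost the seller\\ in a pay-to-bid auction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Kakhbod's pay-to-bid auction, $n$ identical players pay a fee $c$ for each bid, and the first player to bid alone wins a prize of net value $V$. Their utility $u$ is linear or risk-loving exponential. If all players must bid with the same probability after every history, the equilibrium is unique and leaves them no rent. We ask what happens if they are only required to follow the same \emph{strategy}, which may depend on who has bid before. Without re-entry nothing changes. With re-entry and $n\geq3$ uniqueness always fails, and we determine the extent of the failure as $c\to0$, uniformly in $n$. The largest total rent of the players is asymptotically the fraction $x/(e^x-1)$ of $u(V)$, where $x=n\,u(c)/u(V)$. We also find the limit of the seller's lowest revenue over symmetric equilibria. For risk-loving players it has three regimes in $x$. Its fee component stays below $2V$ however many players there are, whereas forbidding re-entry secures fees tending to $u(V)$, which is exponential in $V$.

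\medskip
\noindent\textbf{Keywords:} Pay-to-bid auctions, re-entry, symmetry breaking, tacit collusion, risk-loving bidders.

\medskip
\noindent\textbf{JEL Classification:} C72, C73, D44
\end{abstract}

\section{Introduction}

A pay-to-bid auction earns its revenue from a large number of small, non-refundable bid fees. It differs from a war of attrition in that a player who sits out one round may come back in a later one. Kakhbod \cite{source,orl} studies a simple model of this format. In \cite{source} he compares it with the variant in which such re-entry is forbidden. He finds a single symmetric subgame perfect equilibrium in each variant, and in both the players gain nothing from taking part. He recommends allowing re-entry, since otherwise the revenue rests on the endurance of the last two players.

Re-entry has a second effect. When it is forbidden, all the remaining players have behaved in the same way, so nothing distinguishes them. When it is allowed, players who are still in the auction have different records, and they can use these records to decide who should win. This paper asks how much of the prize identical players can keep in this way, with no communication, side payments or pre-assigned roles.

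\subsection{Two meanings of symmetry}

The analysis in \cite{source} assigns to each history one bidding probability, which all the active players use. Such profiles are usually called \emph{strongly symmetric}. Now consider the rule ``if you alone did not bid in the last round, then bid, and if someone else alone did not bid, then stay out.'' It mentions no names, and everyone can follow it. It is \emph{symmetric}, but it is not strongly symmetric.

One might expect rules of this kind to make symmetry irrelevant, because a few random bids are enough to single out a winner. The obstacle is that a player who mixes between bidding and waiting must be indifferent, and a player who waits forever gets nothing. So the players can earn a rent only if there is a chance that \emph{all} of them end up paying a fee. The relevant quantity is therefore the cost of one bid from each player, measured against the prize.

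\subsection{Contribution of the paper}

Let $V$ be the value of the object net of the sale price, let $c$ be the fee, and let $u$ be the players' linear or risk-loving exponential utility. Put $x=n\,u(c)/u(V)$.

We first show that the uniqueness result of \cite{source} extends to all symmetric equilibria when re-entry is forbidden or $n=2$, and in no other case (Theorem \ref{th1}).

Our main results concern the auction with re-entry as $c\to0$, and they hold uniformly in $n\geq3$. The largest total rent in a symmetric equilibrium, as a fraction of $u(V)$, is
\[
\frac{x}{e^x-1}+o(1)
\]
(Theorem \ref{th2}). The lowest fee revenue in a symmetric equilibrium is $u(V)R(x)+o(1)$ for an explicit function $R$ (Theorem \ref{th3}). For risk-neutral players $R(x)=1-x/(e^x-1)$. For risk-loving players this formula holds up to a first threshold in $x$. A different formula then takes over, and beyond a second threshold $R$ is constant. The bounds cover arbitrary history-dependent symmetric strategies, and the matching constructions are exact subgame perfect equilibria.

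Consequently, a seller who judges a format by its worst symmetric equilibrium prefers to forbid re-entry whenever $n\geq3$. If the players are risk-loving and the fee is small, attracting more players does not close the gap (Theorem \ref{th4}).

\subsection{Organization of the paper}

Section \ref{model} gives the model and Section \ref{related} reviews earlier work. Section \ref{prop} states the results, and Section \ref{con} concludes. All proofs are in the Appendix.

\section{The Model}\label{model}

The game is that of \cite{source}. There are $n\geq2$ players and one object of commonly known value $v$. The sale price is $s$, the bid fee is $c$, and $V:=v-s>c>0$. In each round $t=1,2,\dots$ the players simultaneously \emph{bid} or \emph{pass}, and all actions are observed. Every bid costs $c$. If exactly one player bids, she receives the object, pays $s$, and the game ends. Otherwise it goes on. There is no discounting. If the game never ends, nobody receives the object.

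\begin{Assumption}[Silent rounds]
A round in which nobody bids is played again.
\end{Assumption}

It does not matter whether strategies can remember silent rounds. Our bounds allow them to, and the equilibria that we construct ignore them. There are two scenarios.
\begin{itemize}
\item[(i)] \emph{With re-entry}, every player may bid in every round.
\item[(ii)] \emph{Without re-entry}, a player who passes in a round that is not silent leaves the game.
\end{itemize}

A strategy $\sigma_i$ gives the probability $\sigma_i(h)$ that player $i$ bids after history $h$. By an equilibrium we always mean a subgame perfect equilibrium.

\begin{Definition}
A profile $\sigma$ is \emph{invariant} under a permutation $\psi$ of the players if $\sigma_{\psi(i)}(\psi h)=\sigma_i(h)$ for all $i$ and $h$, where $\psi h$ is the history $h$ with the players relabelled by $\psi$. It is \emph{symmetric} if it is invariant under every permutation.
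\end{Definition}

Without some such restriction the seller's worst case is trivial. It is an equilibrium for one designated player to bid at every opportunity and for the others never to bid, and the seller then collects one fee. We call this the \emph{owner equilibrium}.

\section{Related work}\label{related}

The closest papers are \cite{source,orl}, which find the strongly symmetric equilibrium and its revenue. Augenblick \cite{aug}, Platt, Price and Tappen \cite{platt} and Hinnosaar \cite{hin} study penny auctions in which a current leader wins if nobody bids again. They concentrate on Markov equilibria, and \cite{hin} characterizes all the symmetric Markov perfect ones. Byers, Mitzenmacher and Zervas \cite{byers} analyze coalitions of bidders that are formed outside the auction. Computing revenue by matching each fee with a chance of winning, as we do in Lemma \ref{basic}, goes back to \cite{aug,byers}. For the dollar auction, {\O}degaard and Zheng \cite{oz} show that rivalry among three bidders can preserve a surplus that rivalry between two destroys.

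The idea that identical players can acquire roles only through the history of play is due to Crawford and Haller \cite{ch}. Bhaskar \cite{bhaskar} and Kuzmics, Palfrey and Rogers \cite{kpr} apply it to repeated games with conflicting interests. It is shown in \cite{kpr} that symmetry can restrict equilibrium payoffs even when it hardly restricts feasible payoffs, and Theorem \ref{th2} is a quantitative result of this kind. Cigler and Faltings \cite{cf} study many players who repeatedly compete for resources, and compute the ``price of anonymity'' of particular conventions. Here there is a single prize, and we optimize over all symmetric equilibria, with a number of players that may grow as the fee falls. One step of our construction keeps the smaller of two groups in each round. That idea comes from Feige's lightest-bin protocol \cite{feige}.

\section{Properties of the Game}\label{prop}

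\subsection{Utility, rent and load}

As in \cite{source}, the players have a constant Arrow--Pratt coefficient $\rho\leq0$. We write $\gamma=-\rho$ and
\[
u(z)=\frac{e^{\gamma z}-1}{\gamma},
\]
with $u(z)=z$ when $\gamma=0$. Since $u(z'+z)=u(z')+e^{\gamma z'}u(z)$, wealth and past fees do not affect incentives, and we set initial wealth to zero. Define
\[
\lambda=\frac{u(c)}{u(V)},\qquad k=\frac{e^{\gamma V}-1}{2}.
\]
Thus $\lambda$ is the relative size of the fee, and $k=0$ means risk neutrality.

The \emph{rent} $S$ of an equilibrium is the sum of the players' expected utilities divided by $u(V)$. Its \emph{load} $r$ is $\lambda$ times the expected number of bids. In every equilibrium the object is sold with probability one and $r\leq1-S\leq 1$ (Lemma \ref{basic}). The seller's expected revenue is
\begin{equation}\label{rev}
s+\frac{c}{\lambda}\,r,\qquad\text{where } \frac c\lambda\to u(V)\text{ as }c\to0 .
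\end{equation}
All limits $c\to0$ are taken with $v$, $s$ and $\gamma$ fixed.

\subsection{Equilibrium analysis}

Let $\sigma^0$ be the equilibrium found in \cite{source}: when $N$ players are in the game, each bids with probability $1-\lambda^{1/(N-1)}$.

\begin{Theorem}\label{th1}
Let $0<c<V$.
\begin{itemize}
\item[I.] In both scenarios $\sigma^0$ has rent $0$ and load $1$. If re-entry is forbidden, or if $n=2$, it is the only symmetric equilibrium.
\item[II.] If re-entry is allowed and $n\geq3$, there is a symmetric equilibrium with $S>0$ and $r<1$.
\end{itemize}
\end{Theorem}
\begin{proof} See Appendix. \end{proof}

Let $S^*(n,c)$ be the supremum of the rent over symmetric equilibria with re-entry, and put
\[
B(x)=\frac{x}{e^x-1},\qquad B(0)=1,\quad B(\infty)=0 .
\]

\begin{Theorem}\label{th2}
Suppose that re-entry is allowed.
\begin{itemize}
\item[I.] For all $n$ and $c$, and every $x\in(0,n\lambda]$,
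\[
S^*(n,c)\leq B(x)+\frac{x(1+x)}{\sqrt n}.
\]
\item[II.] As $c\to0$,
\[
\sup_{n\geq3}\,\bigl|S^*(n,c)-B(n\lambda)\bigr|\to0 .
\]
\item[III.] If $c\to0$ and $n\lambda\to x\in(0,\infty)$, every number in $[0,B(x)]$ is a limit of rents of symmetric equilibria.
\end{itemize}
\end{Theorem}
\begin{proof} See Appendix. \end{proof}

The following heuristic explains the function $B$. Order the players on $[0,1]$ by how long they would wait before their first bid. Let $T(z)$ be the probability that the winner comes after position $z$. A player at $z$ pays a fee with probability about $T(z)$ or more. By indifference she earns $S/n$ like everyone else, so she must win with probability at least $S/n+\lambda T(z)$. Hence $-T'\geq S+xT$ with $x=n\lambda$. Since $T(0)=1$ and $T(1)=0$, this gives $S\leq B(x)$.

For $0<x<\infty$, the equilibria that approach the bound work as follows. Only players who have never bid take part in a round, and about $\lambda^{-1/2}$ of them bid. If the number of bids is at most a threshold, those bidders select the winner among themselves. Otherwise they retire, and the others try again.

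\subsection{Revenue analysis}

For risk-neutral players $r=1-S$, so Theorem \ref{th2} determines the lowest revenue. For risk-loving players it does not. A fee costs such a player more utility when she is likely to win, so an equilibrium can have both a low rent and a low load.

We now define the limiting load $R$ on $[0,\infty]$. If $k=0$, let $R=1-B$ and $x_1=x_2=\infty$. If $k>0$, let $x_1$ solve
\[
B(x_1)=\frac{k}{1+k}=\tanh\frac{\gamma V}{2},
\]
and let $\bar\delta=\log(1+k)/k$. For $\delta\in[0,\bar\delta]$ let $\ell(\delta)$ be the positive root of
\begin{equation}\label{ell}
k(e^{\ell}-1)-(1+k)\ell=\frac{e^{k\delta}-1}{k}.
\end{equation}
The left side is strictly convex and vanishes at $0$ and $x_1$. So $\ell(\delta)$ is unique, and it increases continuously from $\ell(0)=x_1$. Put $x_2=\ell(\bar\delta)+\bar\delta$ and
\[
R(x)=
\begin{cases}
1-B(x), & 0\leq x\leq x_1,\\[4pt]
\delta+\dfrac{1+k-e^{k\delta}}{k(1+k)}, & x=\ell(\delta)+\delta,\quad 0\leq\delta\leq\bar\delta,\\[10pt]
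\dfrac{\log(1+k)}{k}, & x\geq x_2 .
\end{cases}
\]
The function $R$ is continuous and nondecreasing. For example, if $k=1$ then $x_1\approx1.26$, $x_2\approx2.37$, $R(x_1)=1/2$ and $R(x_2)=\log2$.

\begin{Theorem}\label{th3}
Let $\Pi(n,c)$ be the infimum of the seller's expected revenue over symmetric equilibria with re-entry. As $c\to0$,
\[
\sup_{n\geq3}\,\bigl|\Pi(n,c)-s-u(V)R(n\lambda)\bigr|\to0 .
\]
\end{Theorem}
\begin{proof} See Appendix. \end{proof}

In the first regime, equilibria that are asymptotically best for the players are also asymptotically worst for the seller. In the second, our construction makes an early group of winners choose two finalists, who bid against each other for a fixed number of rounds. This makes early entry less attractive at a low cost in fees. In the third regime the construction leaves the players no rent, and yet the seller earns less than under $\sigma^0$.

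\begin{Remark}
The upper bound on the rent and the lower bound on the revenue use only one consequence of symmetry: players who have never bid use a common bidding probability. Theorems \ref{th2} and \ref{th3} therefore also hold for the larger class of equilibria with this property.
\end{Remark}

\subsection{With re-entry vs.\ without re-entry}

\begin{Theorem}\label{th4}
Let $n\geq3$.
\begin{itemize}
\item[I.] Without re-entry, the symmetric equilibrium yields $s+c/\lambda$. This strictly exceeds $\Pi(n,c)$, and it tends to $s+u(V)$ as $c\to0$.
\item[II.] If $nc\to0$, then $\Pi(n,c)\to s$.
\item[III.] Let $\gamma=0$. As $c\to0$, $\Pi(n,c)\to v$ if and only if $nc\to\infty$. Also $\Pi(n,c)\to v$ as $n\to\infty$ with $c$ fixed.
\item[IV.] Let $\gamma>0$. Then
\[
\lim_{c\to0}\ \sup_{n\geq3}\Pi(n,c)=s+\frac2\gamma\log\frac{1+e^{\gamma V}}{2}<s+\min\{2V,\,u(V)\}.
\]
\end{itemize}
\end{Theorem}
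\begin{proof} See Appendix. \end{proof}

These statements concern the worst symmetric equilibrium. The profile $\sigma^0$ remains an equilibrium with re-entry, and we do not claim that players will find the equilibria constructed here. The theorem measures a risk that should be weighed against the practical advantage of re-entry identified in \cite{source}.

\section{Conclusion}\label{con}

Re-entry allows three or more identical players to tell one another apart, and hence to collude without giving up symmetry. For small fees, the rent they can keep and the revenue the seller can count on are explicit functions of $n\,u(c)/u(V)$. A large enough crowd protects the seller from risk-neutral players, but protects her only in part from risk-loving ones. We have not determined the exact values of $S^*(n,c)$ and $\Pi(n,c)$ for a fixed fee.

\newpage
\appendix
\section*{Appendix}

\textit{Notation.} Put
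\[
\theta=e^{\gamma c}=1+2k\lambda,\qquad \omega=\frac{u(V-c)}{u(V)}=\frac{1-\lambda}{\theta},\qquad \Lambda=\log\frac1\lambda,\qquad F(I)=\int_I^1\frac{dz}{1+kz}.
\]
The history before round $t$ is $h^t$, and $\E_t$, $\Prob_t$ are conditional on it. The \emph{value} $U_i(h)$ is the expected utility of player $i$'s net gain from $h$ onward, divided by $u(V)$. When the game is over we set $U_i=1$ for the winner and $U_i=0$ for the others. We write $U_i'$ for the value one round later. Since $u(z-c)=(u(z)-u(c))/\theta$, the values in an equilibrium satisfy
\begin{equation}\label{bell}
U_i(h)=\max\Bigl\{\E[U_i'\mid h,\pass],\ \frac{\E[U_i'\mid h,\bid]-\lambda}{\theta}\Bigr\}
\end{equation}
for every player who is still in the game, and each action used with positive probability attains the maximum. Hence
\begin{equation}\label{drift}
\E[U_i'\mid h]=U_i(h)+\lambda\,\sigma_i(h)\bigl(1+2kU_i(h)\bigr).
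\end{equation}

\begin{Lemma}\label{basic}
In any equilibrium of either scenario, $U_i(h)\geq0$ and $\sum_iU_i(h)\leq\omega$ at every non-terminal history. The game ends almost surely, and
\begin{equation}\label{account}
1=S+\lambda\,\E\sum_{t}\ \sum_{i\text{ bids in round }t}\bigl(1+2kU_i(h^t)\bigr).
\end{equation}
In particular $r\leq1-S$, with equality if $k=0$.
\end{Lemma}

\begin{proof}
A player can always pass, and the winner must pay at least one more fee. This gives the two bounds on values. Summing \eqref{drift} over players and rounds shows that the expected number of bids is at most $1/\lambda$.

Suppose that the game is infinite with positive probability. There are almost surely finitely many bids, so after some history perpetual silence has positive probability. That probability is an infinite product, whose tails tend to $1$. So for every $\varepsilon>0$ there is a history after which perpetual silence has probability above $1-\varepsilon$. There $U_i\leq\varepsilon$, while a bid yields at least $(1-\varepsilon-\lambda)/\theta$. This is a contradiction for small $\varepsilon$. Thus $\sum_iU_i(h^t)\to1$ almost surely, and summing \eqref{drift} gives \eqref{account}.
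\end{proof}

\begin{Lemma}\label{verify}
Let $\sigma$ be a profile under which the game ends almost surely after every history. Suppose that numbers $U_i(h)\in[0,1]$ have the terminal values above, vanish for players who have left, and satisfy \eqref{bell}, with every action used by $\sigma$ attaining the maximum. Then $\sigma$ is an equilibrium with values $U_i$.
\end{Lemma}

\begin{proof}
Start from any history $h$. Let $K_t$ be the number of bids that $i$ has made since $h$, and let
\[
X_t=u(-cK_t)/u(V)+\theta^{-K_t}U_i(h^t).
\]
By \eqref{bell}, $X_t$ is a supermartingale under any strategy of $i$, and a martingale under $\sigma_i$. Her realized normalized utility equals $X_t$ if the game has ended before round $t$. It is at most $X_t$ if the game never ends. In the remaining case it is at most $X_t+1$, and the probability of that case tends to $0$ as $t\to\infty$. So no strategy yields more than $U_i(h)$. Under $\sigma_i$ she gets exactly $U_i(h)$, by monotone convergence for the first term of $X_t$ and bounded convergence for the second.
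\end{proof}

By Lemma \ref{verify}, $\sigma^0$ is an equilibrium in which all non-terminal values are $0$. Likewise the owner equilibrium with re-entry has rent $\omega$ and load $\lambda$.

\medskip
\noindent\textit{Stages.} All our constructions are for the game with re-entry, and they use the following device. For a set $C$ of players, a \emph{$C$-equilibrium} is an equilibrium that gives value $0$ to every player outside $C$ and is invariant under all permutations that preserve $C$. By relabelling, it defines a $C'$-equilibrium for every $C'$ of the same size, and by invariance the choice of relabelling does not matter. When $C$ contains everyone, a $C$-equilibrium is a symmetric equilibrium.

Let $C$ have $j\geq2$ \emph{members}. Call the other $m=n-j$ players \emph{spectators}, and assume $m\neq1$. In a \emph{stage}, each member bids with probability $p=1-q\in(0,1)$. If $m\geq2$, each spectator passes with probability
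\[
\tilde q=\min\bigl\{1,(\lambda/q^j)^{1/(m-1)}\bigr\}.
\]
Then
\begin{equation}\label{spect}
q^j\tilde q^{\,m-1}=\min\{q^j,\lambda\},\qquad m(1-\tilde q)\leq m\log(1/\tilde q)\leq2\Lambda .
\end{equation}
If the round does not end the game, a \emph{rule} looks at the number $a$ of bids by members and at the number of bids by spectators. It prescribes one of the following:
\begin{itemize}
\item repeat the stage, which is always done after a silent round;
\item play $\sigma^0$;
\item play a given $C'$-equilibrium, where $C'$ is either the set of members who bid or the set of members who passed.
\end{itemize}
Given that a particular member bids, let $\kappa_\bid$ be the probability of a repeat. Let $W_\bid$ be her expected next-round value, with repeats counted as zero. Define $\kappa_\pass$ and $W_\pass$ in the same way, and put
\[
U^\bid(p)=\frac{W_\bid-\lambda}{\theta-\kappa_\bid},\qquad U^\pass(p)=\frac{W_\pass}{1-\kappa_\pass}.
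\]

\begin{Lemma}\label{stage}
Suppose that on some interval of values of $p$ we have $\kappa_\bid,\kappa_\pass<1$, and that $U^\bid-U^\pass$ takes both signs there. Then for some $p$ in the interval the stage defines a $C$-equilibrium in which each member has value $U^\bid(p)=U^\pass(p)$.
\end{Lemma}

\begin{proof}
Both functions are continuous, so they agree at some $p$. Their common value lies in $[0,1]$, because $U^\pass$ does, and it satisfies \eqref{bell} with both actions optimal. A spectator's next-round value is $0$ unless she wins at once. By \eqref{spect}, her bid wins with probability at most $\lambda$, and with probability exactly $\lambda$ if $\tilde q<1$. So \eqref{bell} holds for her with value $0$. The stage is left almost surely, and each continuation ends almost surely by Lemma \ref{basic}. Hence Lemma \ref{verify} applies. Invariance holds because the rule depends only on numbers of bids.
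\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{th1}}]
\mbox{}\\
\textbf{Proof of I.} All non-terminal values under $\sigma^0$ vanish, so \eqref{account} gives load $1$.

Take a symmetric equilibrium, and suppose that re-entry is forbidden or $n=2$. At any non-terminal history the $N\geq2$ players in the game have identical records. So they have a common bidding probability $p=1-q$ and a common value $U\leq\omega/2$. Let $\bar U$ be the supremum of $U$ over these histories.

If $p=1$, then $U\leq\theta U\leq\bar U-\lambda\leq(1-\lambda)\bar U$. If $p<1$, passing is optimal, and it yields nothing unless everyone else passes. So $U\leq q^{N-1}\bar U$. The option of bidding gives $q^{N-1}\leq\theta U+\lambda\leq(1+\lambda)/2$. Therefore
\[
\bar U\leq\max\{1-\lambda,\,(1+\lambda)/2\}\,\bar U,
\]
and $\bar U=0$. A bid then yields $(q^{N-1}-\lambda)/\theta$. This rules out $p=0$ and $p=1$, and indifference gives $q^{N-1}=\lambda$.

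\medskip
\noindent\textbf{Proof of II.} Let $C$ contain everyone. If exactly one player passes, make her the owner. After any other round with at least two bids, play $\sigma^0$. Then
\[
U^\bid=\frac{q^{n-1}-\lambda}{\theta},\qquad U^\pass=\frac{\omega\,p^{n-1}}{1-q^{n-1}} .
\]
Since $n\geq3$, this pair tends to $(\omega,0)$ as $p\to0$ and to $(-\lambda/\theta,\omega)$ as $p\to1$. Lemma \ref{stage} gives a symmetric equilibrium with $S=nU^\pass>0$, and $r\leq1-S<1$.
\end{proof}

\medskip
\noindent\textit{The clock.} We next prepare the bounds in Theorems \ref{th2} and \ref{th3}. Fix a symmetric equilibrium with re-entry. Call a player an \emph{outsider} if she has not yet bid, and an \emph{insider} otherwise. Exchanging two outsiders leaves the history unchanged, so the $N_t$ outsiders in round $t$ use a common bidding probability $p_t$. Set $p_t=0$ if $N_t=0$ or the game is over. Define a clock by
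\[
\tau_1=0,\qquad 1-\tau_{t+1}=(1-\tau_t)(1-p_t).
\]
Note that $\tau_{t+1}$ is determined by $h^t$. Let $I_t$ and $O_t$ be the total values of the insiders and of the outsiders. Then $I_1=0$, $O_1=S$, and $I_t=1$ once the game is over. Put
\[
Y_t=\frac{O_t}{1-\tau_t},\qquad Z_t=\frac{N_t}{n(1-\tau_t)},
\]
with $Y_t=Z_t=0$ if $\tau_t=1$. An outsider $i$ who bids becomes an insider with expected value $\theta U_i+\lambda$. Together with \eqref{drift}, this gives
\begin{equation}\label{inside}
\E_tI_{t+1}-I_t=D_t+(\tau_{t+1}-\tau_t)(\theta Y_t+n\lambda Z_t),
\end{equation}
where
\[
D_t=\lambda\sum_{\text{insiders }i}\sigma_i(h^t)\bigl(1+2kU_i(h^t)\bigr)\geq0 .
\]

\begin{Lemma}\label{clock}
For every bounded measurable function $\varphi$ on $[0,1]$,
\[
\E\sum_tY_t\int_{\tau_t}^{\tau_{t+1}}\varphi(z)\,dz=S\int_0^1\varphi(z)\,dz .
\]
Moreover $\E\sum_t(1-Z_t)^+(\tau_{t+1}-\tau_t)\leq1/\sqrt n$.
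\end{Lemma}

\begin{proof}
Fix $z\in[0,1)$. Let $\nu$ be the first $t$ at which the game is over or $\tau_{t+1}>z$. This is an almost surely finite stopping time, and $\tau_\nu\leq z$.

For $t<\nu$ we have $p_t<1$, so passing is optimal for the outsiders and $\E_tO_{t+1}=(1-p_t)O_t$. Also $N_{t+1}$ is conditionally $\Bin(N_t,1-p_t)$. It follows that
\[
Y_t,\qquad Z_t,\qquad \frac{N_t(N_t-1)}{n^2(1-\tau_t)^2}=Z_t^2-\frac{Z_t}{n(1-\tau_t)},
\]
stopped at $\nu$, are bounded martingales. Hence $\E Y_\nu=S$, $\E Z_\nu=1$ and $\operatorname{Var}Z_\nu\leq z/(n(1-z))$.

The inequalities $\tau_t\leq z<\tau_{t+1}$ hold only for $t=\nu$, and they do hold then unless the game is over. In that case $Y_\nu=0$. Therefore
\[
\E\sum_tY_t\mathbf 1\{\tau_t\leq z<\tau_{t+1}\}=S
\]
and
\[
\E\sum_t(1-Z_t)^+\mathbf 1\{\tau_t\leq z<\tau_{t+1}\}\leq\tfrac12\,\E|Z_\nu-1|\leq\frac12\sqrt{\frac{z}{n(1-z)}} .
\]
Now integrate over $z$, using $\frac12\int_0^1\sqrt{z/(1-z)}\,dz=\pi/4<1$.
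\end{proof}

\medskip
\noindent\textit{Constructions.} The next three lemmas supply the matching equilibria. From here on $o(1)$ refers to $c\to0$. It is uniform over the values of $n$, $p$, $I$ and the group sizes under consideration.

\begin{Lemma}[Two finalists]\label{pair}
Let $n\geq\lambda^{-1/2}$, $|C|=2$ and $I\in[0,1]$. There is a $C$-equilibrium with rent $I+o(1)$ and load $F(I)+o(1)$.
\end{Lemma}

\begin{proof}
First let $I=1$, and fix an integer $K\geq1$. Suppose that exactly one member bids and the game does not end. Make her the owner if the number of spectator bids is congruent to one of $1,\dots,K$ modulo $2K+1$, and otherwise make the other member the owner. If $a\neq1$, repeat.

For $p\in(0,\frac12]$ we have $\log(1/\tilde q)=(\Lambda+O(1))/(m-1)\to0$. So the number of spectator bids is binomial with variance $(1+o(1))\Lambda\to\infty$. It is at most $1$ with probability $o(1)$. Its characteristic function tends to $0$ at each point $2\pi l/(2K+1)$, $l=1,\dots,2K$, so it is asymptotically uniform modulo $2K+1$. We have $\kappa_\bid=p$ and
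\[
1-\kappa_\pass=p+q\,\Prob(\text{exactly one spectator bids}).
\]
Hence
\[
U^\bid(p)=\frac{K}{2K+1}+o(1),\qquad U^\pass(\tfrac12)=\frac{K+1}{2K+1}+o(1).
\]
For fixed small $c$ we also have $U^\pass(p)\to0$ as $p\to0$, because $W_\pass\leq p$ while $1-\kappa_\pass$ has a positive limit. Lemma \ref{stage} gives rent $2K/(2K+1)+o(1)$. Letting $K\to\infty$ slowly, we obtain rent $S^{(0)}=1-o(1)$. The load is then $o(1)$ by Lemma \ref{basic}.

For general $I$, precede this equilibrium by $L$ non-silent rounds in which both members are to bid and the spectators are to pass. A member who passes loses at once, and a spectator who bids wastes a fee. So by Lemma \ref{verify} this is a $C$-equilibrium as long as its rent $S^{(L)}$ is nonnegative. The rents satisfy
\[
S^{(L-1)}-S^{(L)}=2\lambda\bigl(1+kS^{(L)}\bigr).
\]
Take the largest $L$ with $S^{(L)}\geq I$, or $L=0$ if there is none. The rent is $I+o(1)$. The added load is the Riemann sum
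\[
2\lambda L=\sum_{l=1}^L\frac{S^{(l-1)}-S^{(l)}}{1+kS^{(l)}}=F(I)+o(1).\qedhere
\]
\end{proof}

\begin{Lemma}[Small groups]\label{small}
Let $\bar\jmath=\bar\jmath(c)$ satisfy $\lambda\bar\jmath\to0$, and let $|C|=j\leq\bar\jmath$.
\begin{itemize}
\item[(a)] If $j\geq3$ and $n-j\neq1$, there is a $C$-equilibrium with rent $1-o(1)$.
\item[(b)] Fix $\varepsilon>0$. If $j\geq5$, $n-j\geq2$, $n\geq\lambda^{-1/2}$ and $I\in[\varepsilon,1]$, there is a $C$-equilibrium with rent $I+o(1)$ and load $F(I)+o(1)$.
\end{itemize}
\end{Lemma}

\begin{proof}
In case (a) let $b=1$ and start from the owner equilibrium. In case (b) let $b=2$ and start from Lemma \ref{pair}. Write $S_b$ and $r_b$ for the rent and load of this starting equilibrium, and note that $S_b$ is bounded away from $0$. Call a size \emph{admissible} if it equals $b$ or exceeds $2b$. We construct equilibria for admissible sizes $j$ by induction, with
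\begin{equation}\label{ind}
|S_j-S_b|+|r_j-r_b|\leq K\lambda(j+\Lambda\log_2j)
\end{equation}
for a constant $K$ independent of $j$ and $c$. The right side is $o(1)$.

Let $j>2b$. Call a round \emph{decisive} if $\min\{a,j-a\}$ is admissible and less than $j/2$. After a decisive round, the smaller of the two groups of members plays the equilibrium already constructed for its size. After any other round the stage is repeated, if the game has not ended. When $b=1$, a decisive round may end the game at once. This changes the continuation rent and load by only $O(\lambda)$.

Take $p\in[\frac13,\frac23]$. The value $a=b$ is decisive, and at most nine values of $a$ are not. Each value has probability $O(j^{-1/2})$. So a round is decisive with probability at least some absolute constant $c_0>0$.

A round that is not decisive can end the game in two ways. A spectator may bid alone, which by \eqref{spect} has probability at most $2\lambda\Lambda$. Or $b=2$ and a member may bid alone, which has probability $jpq^{j-1}\tilde q^{\,m}\leq2j\lambda$.

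Let $Q_\bid$ be the probability that the round is decisive and the bidders form the smaller group. Define $Q_\pass$ likewise. Multiply the numerator and denominator of $U^\bid$ by $jp$, and those of $U^\pass$ by $jq$. This amounts to summing over the members, and gives
\[
U^\bid=\frac{S_bQ_\bid+o(1)}{\E[a;\dec]+o(1)},\qquad
U^\pass=\frac{S_bQ_\pass+o(1)}{\E[j-a;\dec]+o(j)}.
\]
Here $\E[\,\cdot\,;\dec]$ is the expectation restricted to decisive rounds, and the errors in the denominators are nonnegative.

At $p=\frac13$, each value $a<j/2$ is at least twice as likely as $j-a$. So $Q_\bid\geq2Q_\pass$ and $\E[j-a;\dec]\geq\E[a;\dec]\geq c_0$. Since $Q_\bid\geq c_0/2$, it follows that $U^\bid>U^\pass$ for small $c$. At $p=\frac23$ we have instead $Q_\pass\geq2Q_\bid$ and $\E[a;\dec]\geq\max\{\E[j-a;\dec],\,c_0j/2\}$, so $U^\pass>U^\bid$. Lemma \ref{stage} now gives a $C$-equilibrium.

One round contains at most $j+2\Lambda$ bids in expectation. By \eqref{drift}, the expected total value after the round is $S_j+O(\lambda(j+\Lambda))$. After a repeat the total value is $S_j$. Since a round is decisive with probability at least $c_0$, the rent $S_j$ is within $O(\lambda(j+\Lambda))$ of a weighted average of the rents for admissible sizes below $j/2$. Conditioning on the first round gives the same statement for $r_j$, because all loads are at most $1$. The implied constants do not depend on $K$, so \eqref{ind} follows if $K$ is large enough.
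\end{proof}

\begin{Lemma}[Large groups]\label{large}
Let $c\to0$ and $n\lambda\to x\in(0,\infty)$. Let $I:[0,\infty)\to(0,1]$ be continuous, and put
\[
G(y)=\int_0^y\frac{dz}{I(z)},\qquad f(y)=\frac1{e^{G(y)}-1}.
\]
\begin{itemize}
\item[(a)] There are symmetric equilibria whose rent tends to $xf(x)$.
\item[(b)] If $I=1$ on $[0,\ell]$ for some $\ell>0$, the load of these equilibria is at most $\varrho(x)+o(1)$. Here $\varrho$ is the solution of
\begin{equation}\label{ode}
\varrho'=1+\frac{1+f}{I}\bigl(F(I)-\varrho\bigr)
\end{equation}
that equals $1-B$ on $(0,\ell]$.
\end{itemize}
\end{Lemma}

\begin{proof}
Let $J=\lceil\lambda^{-1/2}\rceil$ and $w=J^{2/3}$. We write $\negl$ for a quantity that is smaller in absolute value than every fixed power of $\lambda$. By induction on $N\in\{3,\dots,n-2\}\cup\{n\}$ we construct a $C$-equilibrium with $|C|=N$, with value $U_N>0$ per member and load $r_N$. For $N\leq\lambda^{-3/4}$ use Lemma \ref{small}(a). For larger $N$, write $I=I(\lambda N)$ and use the following rule.
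\begin{itemize}
\item If $J-2w\leq a\leq J$, the members who bid play the equilibrium of Lemma \ref{small}(b) with rent $I+o(1)$.
\item If $J<a\leq J+2w$, the members who passed play the equilibrium for size $N-a$.
\item After any other non-silent round, play $\sigma^0$.
\end{itemize}
Restrict $p$ to the interval $|Np-J|\leq w$. Then $q^N\leq e^{-(J-w)}<\lambda$, so the spectators do not bid. By Chernoff's bound, the event $|a-Np|\geq w$ has probability $\exp(-\Omega(J^{1/3}))=\negl$. This remains true if we condition on one member's action.

At $Np=J-w$ we have $U^\bid=(1+o(1))I/J$ and $U^\pass=\negl$. At $Np=J+w$ we have $W_\bid=\negl$, so $U^\bid<0\leq U^\pass$. Lemma \ref{stage} gives the equilibrium, and $U_N>0$ because $W_\pass>0$.

\smallskip
\emph{The rent.} At the equilibrium value of $p$, let
\[
P=\Prob\bigl(\Bin(N-1,p)\leq J-1\bigr),\qquad P'=\Prob\bigl(\Bin(N-1,p)\leq J\bigr).
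\]
The ratio of the masses of $\Bin(N-1,p)$ at $l-1$ and at $l$ is $lq/((N-l)p)$. It tends to $1$ for $l=J-O(1)$, because $Np/J\to1$ and $J/N\to0$. So the mass at $J$ is $o(P)$, and $P'=(1+o(1))P$.

The equation $U_N=U^\bid$ reads $\theta U_N+\lambda=(1+o(1))PI/J+\negl$. Its left side is at least $\lambda$, so
\begin{equation}\label{P}
P,\ P'=(1+o(1))\,\frac{J(U_N+\lambda)}{I}.
\end{equation}
The equation $U_N=U^\pass$ reads $U_N=(1-P'+\negl)\bar U$, where $\bar U$ is a weighted average of the values $U_{N-a}$ with $J<a\leq J+2w$. Put $g_N=\lambda/U_N$ and $\bar g=\lambda/\bar U$. By \eqref{P},
\[
g_N-\bar g=g_N(P'+\negl)=(1+o(1))\frac{J\lambda}{I}(1+g_N).
\]
Since $J\lambda\to0$, this gives
\[
\log(1+g_N)=\log(1+\bar g)+J\lambda/I+o(J\lambda).
\]
The number $\bar g$ lies between the smallest and the largest of the $g_{N-a}$. For each of these $a$ we also have
\[
G(\lambda N)=G(\lambda(N-a))+J\lambda/I+o(J\lambda).
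\]
So the error $|\log(1+g_N)-G(\lambda N)|$ exceeds the largest error at the sizes $N-a$ by at most $o(J\lambda)$. For $N\leq\lambda^{-3/4}$ the error is $o(1)$, because there $g_N=(1+o(1))\lambda N$. That range is reached in at most $n/J=O(1/(J\lambda))$ steps. Hence $\log(1+g_N)=G(\lambda N)+o(1)$ for all $N$. The rent for $N=n$ is $n\lambda/g_n\to xf(x)$, which proves (a).

\smallskip
\emph{The load.} Differentiation shows that $1-B$ solves \eqref{ode} on $(0,\ell]$. If $\lambda N\leq\ell$ and $\lambda N$ is bounded away from $0$, then Lemma \ref{basic} gives
\[
r_N\leq1-NU_N=\varrho(\lambda N)+o(1).
\]
Now let $\lambda N>\ell$. The probability $P''=\Prob(a\leq J)$ lies between $P$ and $P'$. So \eqref{P} gives $P''=J\lambda(1+f(\lambda N))/I+o(J\lambda)$. Conditioning on the first round,
\[
r_N=J\lambda+P''F(I)+(1-P'')\bar r+o(J\lambda),
\]
where $\bar r$ is a weighted average of the loads $r_{N-a}$ with $J<a\leq J+2w$. For each such $a$, \eqref{ode} gives
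\[
\varrho(\lambda N)=J\lambda+P''F(I)+(1-P'')\varrho(\lambda(N-a))+o(J\lambda).
\]
So $(r_N-\varrho(\lambda N))^+$ grows by at most $o(J\lambda)$ per step, and (b) follows as before.
\end{proof}

The functions $B$ and $R$ are continuous on the compact interval $[0,\infty]$. To prove the uniform limits in Theorems \ref{th2} and \ref{th3}, it therefore suffices to consider sequences with $c\to0$, $n\geq3$ and $n\lambda\to x\in[0,\infty]$. If $x>0$, then $n\to\infty$ along such a sequence.

\begin{proof}[\textbf{Proof of Theorem \ref{th2}}]
\mbox{}\\
\textbf{Proof of I.} Let $\Psi_t=e^{x\tau_t}(1-I_t)$. We use \eqref{inside} together with $D_t\geq0$, $I_t\geq0$, $\theta\geq1$ and $n\lambda\geq x$:
\begin{align*}
\E_t\Psi_{t+1}-\Psi_t&\leq e^{x\tau_{t+1}}-e^{x\tau_t}-e^{x\tau_{t+1}}(\tau_{t+1}-\tau_t)(Y_t+xZ_t)\\
&\leq\int_{\tau_t}^{\tau_{t+1}}e^{xz}\bigl[x(1-Z_t)-Y_t\bigr]\,dz .
\end{align*}
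The process $\Psi_t$ is bounded, starts at $1$ and is eventually $0$. Summing over $t$ and applying Lemma \ref{clock}, we get
\[
-1\leq\frac{xe^x}{\sqrt n}-\frac{S}{B(x)} .
\]
The claim follows, since $e^xB(x)=x+B(x)\leq1+x$.

\medskip
\noindent\textbf{Proof of II.} If $x=0$, apply Lemma \ref{small}(a) with $j=n$. If $x>0$, apply part I with any fixed $x'\in(0,x)$ and let $x'\uparrow x$. This gives $\limsup S^*\leq B(x)$, which settles the case $x=\infty$. For $0<x<\infty$, Lemma \ref{large}(a) with $I\equiv1$ gives rent tending to $B(x)$.

\medskip
\noindent\textbf{Proof of III.} A constant $I\in(0,1]$ in Lemma \ref{large}(a) gives the limit $x/(e^{x/I}-1)$. These numbers fill $(0,B(x)]$, and $\sigma^0$ has rent $0$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{th3}}]
By \eqref{rev}, we must show that the infimum of the load tends to $R(x)$.

\medskip
\noindent\textbf{Step 1: a potential function.} For $\alpha\leq1$ and $I\in[0,1]$ let
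\[
\Phi(\alpha,I)=\int_I^1\min\Bigl\{\alpha,\frac1{1+kz}\Bigr\}\,dz,\qquad A(\alpha)=\Phi(\alpha,0).
\]
The function $\Phi$ is convex in $I$, and $\Phi(\alpha,1)=0$. The integrand is nondecreasing in $\alpha$, so
\begin{equation}\label{mono}
\Phi(\alpha',I)-\Phi(\alpha,I)\geq A(\alpha')-A(\alpha)\qquad\text{for }\alpha'\leq\alpha .
\end{equation}
For $\alpha\leq1/(1+k)$ we have $A(\alpha)=\alpha$. For larger $\alpha$,
\begin{equation}\label{A}
A(\alpha)=\alpha I+F(I)=\frac{1-\alpha+\log((1+k)\alpha)}{k},\qquad\text{where } I=\frac{1-\alpha}{k\alpha}.
\end{equation}

For each finite $x\in(0,x_2]$ we define a function $\alpha$ on $[0,x]$. If $x\leq x_1$, let $\ell=x$ and $\alpha(y)=1-B(x)e^{x-y}$. Otherwise write $x=\ell+\delta$ with $\ell=\ell(\delta)$, and let
\[
\alpha(y)=
\begin{cases}
1-\dfrac{k}{1+k}\,e^{\ell-y}, & 0\leq y\leq\ell,\\[8pt]
\dfrac{e^{k(y-\ell)}}{1+k}, & \ell\leq y\leq x .
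\end{cases}
\]
In both cases $\alpha$ is continuous and increasing, and $\alpha\leq1/(1+k)$ on $[0,\ell]$. Also $\alpha(x)\leq1$, with strict inequality if $x<x_2$. Direct calculation from \eqref{A} and \eqref{ell} gives
\begin{equation}\label{cert}
\frac{d}{dy}A(\alpha(y))=1-\alpha(y),\qquad\int_0^x\alpha(y)\,dy=0,\qquad A(\alpha(x))=R(x).
\end{equation}

\medskip
\noindent\textbf{Step 2: the lower bound.} Fix a finite $x\in(0,x_2]$. We show that every symmetric equilibrium with $n\lambda\geq x$ has $r\geq R(x)-o(1)$. This suffices, because $R$ is continuous, $R(0)=0$, and $R$ is constant beyond $x_2$.

Let $M_t$ be the number of insiders who bid in round $t$. Their values add up to at most $I_t$. Considering $M_t=0$, $M_t=1$ and $M_t\geq2$ separately, we obtain
\begin{equation}\label{D}
\frac{D_t}{1+kI_t}\leq\lambda\,\E_tM_t+\lambda\,\Prob_t(M_t=1).
\end{equation}
Put $\hat\alpha(z)=\alpha(x(1-z))$, which is decreasing, and $\Phi_t=\Phi(\hat\alpha(\tau_t),I_t)$. Recall that $\tau_{t+1}$ is determined by $h^t$. By convexity,
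\[
\E_t\Phi_{t+1}\geq\Phi(\hat\alpha(\tau_{t+1}),I_t)-\min\Bigl\{\hat\alpha(\tau_{t+1}),\frac1{1+kI_t}\Bigr\}\,(\E_tI_{t+1}-I_t).
\]
By \eqref{mono} and \eqref{cert}, the first term on the right is at least $\Phi_t-x\int_{\tau_t}^{\tau_{t+1}}(1-\hat\alpha)\,dz$. Both terms on the right of \eqref{inside} are nonnegative. For the first of them we bound the minimum by $1/(1+kI_t)$. For the second we bound it by $\hat\alpha(z)$, for $z\in[\tau_t,\tau_{t+1}]$. Thus
\[
\E_t\Phi_{t+1}-\Phi_t\geq-\frac{D_t}{1+kI_t}-\int_{\tau_t}^{\tau_{t+1}}\bigl[x(1-\hat\alpha)+\hat\alpha\,(\theta Y_t+n\lambda Z_t)\bigr]dz .
\]
Add $\lambda N_tp_t=\int_{\tau_t}^{\tau_{t+1}}n\lambda Z_t\,dz$ to both sides and use \eqref{D}:
\begin{multline*}
\E_t\Phi_{t+1}-\Phi_t+\lambda(\E_tM_t+N_tp_t)+\lambda\,\Prob_t(M_t=1)\\
\geq\int_{\tau_t}^{\tau_{t+1}}\bigl[(1-\hat\alpha)(n\lambda Z_t-x)-\theta\hat\alpha Y_t\bigr]dz .
\end{multline*}
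Here $\E_tM_t+N_tp_t$ is the expected number of bids in round $t$. Moreover $0\leq1-\hat\alpha\leq1-\alpha(0)$ and $n\lambda Z_t-x\geq-x(1-Z_t)^+$. The process $\Phi_t$ is bounded, starts at $R(x)$ and is eventually $0$.

Take expectations and sum over $t$. By Lemma \ref{clock}, the terms containing $Y_t$ add up to $-\theta S\int_0^1\hat\alpha=0$. We conclude that
\[
r\geq R(x)-\frac{x(1-\alpha(0))}{\sqrt n}-\lambda H,
\]
where $H$ is the expected number of rounds with $M_t=1$.

It remains to show that $\lambda H\to0$. Fix $L\geq1$, and divide the rounds into three kinds.
\begin{itemize}
\item $N_tp_t>L$. The expected number of such rounds is at most $1/(\lambda L)$, because the expected number of bids is at most $1/\lambda$.
\item $N_tp_t\leq L$ and $p_t>\frac12$. Then $1\leq N_t<2L$, and $N_t$ decreases with probability above $\frac12$. The expected number of such rounds is at most $4L$.
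\item $N_tp_t\leq L$ and $p_t\leq\frac12$. Then all outsiders pass with probability at least $4^{-L}$, independently of $M_t$. If they do and $M_t=1$, the game ends. So the expected number of such rounds with $M_t=1$ is at most $4^L$.
\end{itemize}
Hence $\lambda H\leq1/L+\lambda(4L+4^L)$. Let $c\to0$ and then $L\to\infty$.

\medskip
\noindent\textbf{Step 3: the upper bound for $x<x_2$.} If $x=0$, Theorem \ref{th2} gives equilibria with $r\leq1-S\to0$. Let $0<x<x_2$. Set $I=1$ on $[0,\ell]$ and $I=(1-\alpha)/(k\alpha)$ on $(\ell,x]$, and let $I$ be constant beyond $x$. This function is continuous with values in $(0,1]$. On $[0,x]$ it satisfies $A(\alpha)=\alpha I+F(I)$.

Apply Lemma \ref{large}. We claim that on $(0,x]$
\[
\varrho(y)=A(\alpha(y))-f(y)\int_0^y\alpha .
\]
On $(0,\ell]$ we have $\alpha(y)=1-(1-\alpha(0))e^{-y}$ and $f(y)=1/(e^y-1)$, so the right side equals $1-B(y)$. By \eqref{cert} and $f'=-f(1+f)/I$, its derivative on $(0,x]$ is
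\[
1-(1+f)\alpha+\frac{f(1+f)}{I}\int_0^y\alpha=1+\frac{1+f}{I}\Bigl(F(I)-A(\alpha)+f\int_0^y\alpha\Bigr).
\]
So it solves \eqref{ode}, and the claim holds. By \eqref{cert}, $\varrho(x)=R(x)$, as required.

\medskip
\noindent\textbf{Step 4: the upper bound for $x_2\leq x\leq\infty$.} If $k=0$, then $R(x)=1$ and there is nothing to prove. Let $k>0$, so that $R(x)=F(0)$. Fix $\varepsilon\in(0,1)$, take $J$ and $w$ as in Lemma \ref{large}, and let $C$ contain everyone. If $J-2w\leq a\leq J$, let the bidders play the equilibrium of Lemma \ref{small}(b) with $I=\varepsilon$. Otherwise repeat.

Here $U^\pass=0$, and $U^\bid$ has the sign of $W_\bid-\lambda$. As in Lemma \ref{large}, this is positive at $np=J-w$ and negative at $np=J+w$. So Lemma \ref{stage} gives a symmetric equilibrium in which $W_\bid=\lambda$. With $P=\Prob(\Bin(n-1,p)\leq J-1)$, this equation gives $P=(1+o(1))J\lambda/\varepsilon$.

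Each round of the stage adds $(1+o(1))J\lambda$ to the load. It is the last round of the stage with probability at least $P-\negl$. So the stage contributes at most $\varepsilon+o(1)$, and
\[
r\leq\varepsilon+F(\varepsilon)+o(1)\leq\varepsilon+F(0)+o(1).
\]
Since $\varepsilon$ is arbitrary, the proof is complete.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{th4}}]
Part I follows from Theorem \ref{th1} and \eqref{rev}. Part II follows from Theorem \ref{th3} and $R(0)=0$.

For part III, Theorem \ref{th3} gives $\Pi(n,c)=v-V\,B(nc/V)+o(1)$, which proves the first claim. For fixed $c$, Lemma \ref{basic} gives $\Pi(n,c)=v-V\,S^*(n,c)$. Theorem \ref{th2}.I with $x=\log n$ shows that $S^*(n,c)\to0$ as $n\to\infty$.

For part IV, the maximum of $R$ is $\log(1+k)/k<1$, and it is attained for all $x\geq x_2$. Since $u(V)=2k/\gamma$, Theorem \ref{th3} gives the limit $s+(2/\gamma)\log(1+k)$. Finally, $1+k=(1+e^{\gamma V})/2<e^{\gamma V}$.
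\end{proof}

\end{document}
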